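# Greedy Approximation via the Triangle Inequality for Packing, Combinatorial Auctions and Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krysta (2005) states that a greedy algorithm for packing integer programs with $m$ rows has approximation ratio $Q\sqrt{\phi m}+1$. Here $Q$ bounds the ratio of any two non-zero matrix entries, and $\phi$ is the largest ratio of two capacities met by one column. We replace his dual-fitting analysis by one triangle inequality and one Cauchy–Schwarz inequality. This gives the ratio $Q\sqrt m+1$ when the capacities are multiples of the largest entry, and $(\sqrt Q+1/\sqrt Q)\sqrt m+1$ in general. Both bounds hold against the LP optimum if each column is feasible by itself. The original statement turns out to be false for some small $Q$ and $\phi$. A short refinement of our argument finds the optimal coefficient of $\sqrt m$, and so proves the original statement for every pair $(Q,\phi)$ for which it is true.

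## 1 Introduction

Truthful mechanisms for combinatorial auctions are often built on greedy allocation rules, following Lehmann, O'Callaghan and Shoham [6]. When goods come in several copies, the allocation problem is a packing integer program (PIP). Krysta [5] analyzed greedy rules for such programs through linear programming (LP) duality. This paper gives a direct proof of his main bound, in a corrected and sharper form.

Let $U$ be a set of $m$ elements with capacities $b_e>0$. Let $\mathcal S$ be a family of $n$ non-empty sets, with repetitions allowed. A set $S$ has a cost $c_S\ge 0$. It uses an amount $q(e,S)\in[q_{min},q_{max}]$ of each $e\in S$, where $q_{min}>0$, and $q(e,S)=0$ for $e\notin S$. With $a_{eS}=q(e,S)/b_e$, the problem is

$$\max\Big\{\sum_{S\in\mathcal S}c_Sx_S\ :\ \sum_{S\in\mathcal S}a_{eS}x_S\le 1\ \ \forall e\in U,\quad x\in\{0,1\}^{\mathcal S}\Big\}.\tag{PIP}$$

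Its feasible solutions are *packings*, and its value is $opt$. Allowing $x\in[0,1]^{\mathcal S}$ gives *fractional packings*. As in [5], we assume throughout that $q(e,S)\le b_e$; a set violating this belongs to no packing. Put

$$Q=q_{max}/q_{min},\qquad \phi=\max\{b_e/b_f: e,f\in S,\ S\in\mathcal S\}.$$

The main theorem of [5], its Theorem 1, concerns the algorithm Greedy-1 recalled in Section 2. It asserts that the cost $c(\mathcal P)$ of the output $\mathcal P$ satisfies

$$opt\le\big(Q\sqrt{\phi m}+1\big)\,c(\mathcal P).\tag{1}$$

### 1.1 Our contributions

**A short proof.** We represent each chosen set by a vector whose length is its cost, and add these vectors. The sum has length at most $c(\mathcal P)$, and every rejected set forces one of its coordinates to be large. Cauchy–Schwarz then gives Theorem 1, in which $\phi$ does not appear. For 0/1 matrices with arbitrary integer capacities, the ratio improves from $\sqrt{\phi m}+1$ to $\sqrt m+1$. In general, the dependence on $Q$ drops from linear to a square root.

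**A correction.** Inequality (1) cannot be proved as printed. Section 2.2 gives an instance with integer data on which (1) promises ratio 13, while the true ratio exceeds 18. The proof in [5] uses that an element $e$ causing a rejection lies in at least $b_e/q_{max}$ chosen sets. This can fail when $q_{max}$ does not divide $b_e$. Whenever that step is valid, our proof gives (1) without the factor $\sqrt\phi$.

**The exact range.** Theorem 1 also implies (1) on all instances with $Q\ge 2.15$ or $\phi\ge4$. To settle the remaining parameters, we determine the optimal coefficient of $\sqrt m$ for every $(Q,\phi)$ in Theorem 2 and Proposition 1. For $\phi=1$, for example, (1) has counterexamples exactly when $1<Q<2$ or $2<Q<3/\sqrt2$.

### 1.2 Previous work and our simplification

For set packing with unit capacities, Lehmann et al. [6] proved the ratio $\sqrt m$. Gonen and Lehmann [2] extended their argument to integer multi-sets and obtained $\sqrt{\sum_e b_e}$. They also considered the ranking of Greedy-1, for which they state the ratio $\sqrt{m\max_e b_e}$. Our Cauchy–Schwarz step comes from these two papers, as does the charging of a rejected set to an element that blocks it.

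Krysta [5] removes the dependence on the magnitude of the capacities. His proof, given as a sketch, builds two possibly infeasible dual solutions and bounds each from below, one through the inequality of arithmetic and harmonic means. It then averages them, minimizes a function of one variable, and applies weak duality. We know of no later, simpler proof of this bound.

Our proof needs none of these steps. Gonen and Lehmann bound $c(\mathcal P)^2$ from below by $\sum_{S\in\mathcal P}c_S^2$, which discards all cross terms. The triangle inequality keeps the cross terms between sets that share an element, and these supply the missing factor $b_e$.

Two other analyses are related. As noted in [5], an algorithm of Kolman and Scheideler [3] can be adapted to give ratio $O(\sqrt m)$ for 0/1 matrices. Anegg, Angelidakis and Zenklusen [1] use charging to compare the cost-ordered greedy algorithm with fractional hypergraph $b$-matchings. The summation over initial segments in our Theorem 2 is the standard one for greedy algorithms; see Korte and Hausmann [4].

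## 2 The greedy algorithm

Define the *size* and the *rank* of a set $S$ by

$$w_S=\sum_{e\in U}a_{eS},\qquad \rho_S=c_S/\sqrt{w_S}.$$

Greedy-1 starts with $\mathcal P=\emptyset$ and scans the sets by non-increasing rank, breaking ties arbitrarily. It adds each set that still fits.

If a set $T$ is rejected, then some $e\in T$ satisfies

$$a_{eT}+\sum_{S\in\mathcal E}a_{eS}>1,\tag{2}$$

where $\mathcal E$ consists of the sets that contain $e$ and were chosen before $T$. We fix one such $e$ and, following [5], call it the *witness* of $T$. Every member of $\mathcal E$ has rank at least $\rho_T$, and $\mathcal E\neq\emptyset$ because $a_{eT}\le1$.

### 2.1 The upper bound

**Theorem 1.** *The output $\mathcal P$ of Greedy-1 and every fractional packing $x$ satisfy*

$$\sum_{S\in\mathcal S}c_Sx_S\le(\lambda\sqrt m+1)\,c(\mathcal P),$$

*where we may take*

*(a) $\lambda=Q$, if every $b_e$ is an integer multiple of $q_{max}$;*

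*(b) $\lambda=\sqrt Q+1/\sqrt Q$, for arbitrary capacities.*

*Proof.* **Adding up the chosen sets.** Let $v_S=(\sqrt{a_{eS}})_{e\in U}$, so that $\rho_Sv_S$ has Euclidean length $c_S$. By the triangle inequality,

$$g=\sum_{S\in\mathcal P}\rho_Sv_S\qquad\text{satisfies}\qquad\|g\|\le c(\mathcal P).$$

**Bounding a rejected set.** Let $T\notin\mathcal P$, with $e$ and $\mathcal E$ as in (2). We claim that

$$\lambda\sum_{S\in\mathcal E}\sqrt{a_{eT}\,a_{eS}}\ \ge\ 1.\tag{3}$$

In case (a), inequality (2) gives $|\mathcal E|+1>b_e/q_{max}$, so $|\mathcal E|\ge b_e/q_{max}$ by integrality. Each term of the sum is at least $q_{min}/b_e$, and (3) follows.

In case (b), we have $a_{eT}+a_{eS}\le\lambda\sqrt{a_{eT}a_{eS}}$, because $a_{eT}/a_{eS}\in[1/Q,Q]$. Summing over the non-empty family $\mathcal E$ and using (2) gives (3).

By the greedy order, $g_e\ge\rho_T\sum_{S\in\mathcal E}\sqrt{a_{eS}}$. Hence (3) yields

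$$\rho_T^2\ \le\ \lambda^2a_{eT}\,g_e^2\ \le\ \lambda^2\sum_{f\in U}a_{fT}\,g_f^2 .$$

**Summing.** Since $\sum_Ta_{fT}x_T\le1$ for every $f$, we obtain $\sum_{T\notin\mathcal P}x_T\rho_T^2\le\lambda^2\|g\|^2$ and $\sum_Tx_Tw_T\le m$. By Cauchy–Schwarz,

$$\sum_{T\notin\mathcal P}c_Tx_T=\sum_{T\notin\mathcal P}x_T\rho_T\sqrt{w_T}\ \le\ \lambda\|g\|\sqrt m\ \le\ \lambda\sqrt m\;c(\mathcal P).$$

The sets of $\mathcal P$ contribute at most $c(\mathcal P)$, since $x\le 1$. $\square$

Divisibility was used only to obtain $|\mathcal E|\ge b_e/q_{max}$, the inequality on which the proof in [5] relies. So (a) applies to every run in which that inequality holds. As $x$ is fractional, the theorem also bounds the integrality gap, just as a dual-fitting proof does.

**The optimal coefficient.** The coefficient in (b) is at most $Q\sqrt\phi$ when $Q\ge2.15$ or $\phi\ge4$. To cover every other pair $(Q,\phi)$ for which (1) is true, we use the integrality of the optimum. Let $K=\lceil Q\rceil$ and

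$$\Lambda=\Lambda(Q,\phi)=\begin{cases}1&\text{if }Q=\phi=1,\\ \sqrt2&\text{if }Q=1<\phi,\\ K/\sqrt{K-1}&\text{if }Q>1.\end{cases}$$

**Theorem 2.** *The output $\mathcal P$ of Greedy-1 satisfies $opt\le(\Lambda\sqrt m+1)\,c(\mathcal P)$.*

*Proof.* If $Q=\phi=1$, scale the non-zero entries to 1. The instance splits into independent parts, each with a single capacity. Rounding that capacity down changes neither the packings of the part nor the order of its ranks. So Theorem 1(a) applies to each part, and we add the resulting bounds. Assume from now on that $(Q,\phi)\ne(1,1)$.

**Passing to initial segments.** Let $S_1,\dots,S_n$ be the scanning order, and let $\mathcal O$ consist of the rejected sets of an optimal packing. Write $\mathcal P_j$ and $\mathcal O_j$ for the members of $\mathcal P$ and $\mathcal O$ among $S_1,\dots,S_j$. It suffices to show, for all $j$, that

$$\sum_{T\in\mathcal O_j}\sqrt{w_T}\ \le\ \Lambda\sqrt m\sum_{S\in\mathcal P_j}\sqrt{w_S}.\tag{4}$$

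Indeed, multiply (4) by $\rho_{S_j}-\rho_{S_{j+1}}\ge0$, where $\rho_{S_{n+1}}=0$, and sum over $j$. The result is $c(\mathcal O)\le\Lambda\sqrt m\,c(\mathcal P)$.

Put $h=\sum_{S\in\mathcal P_j}v_S$. By Cauchy–Schwarz, the left side of (4) is at most $\sqrt{m|\mathcal O_j|}$. By the triangle inequality, the right side is at least $\Lambda\sqrt m\,\|h\|$. So it is enough to show that an element $e$ that is the witness of $k\ge1$ sets of $\mathcal O_j$ satisfies $k\le\Lambda^2h_e^2$.

**Counting at one element.** Scale $b_e$ and all $q(e,\cdot)$ so that the smallest entry at $e$ of these $k$ sets is 1. Let $q_1,\dots,q_p\in[1/K,K]$ be the non-zero entries at $e$ of the sets in $\mathcal P_j$; here $p\ge1$. Put $L=\sum_i q_i$ and $s=\sum_i\sqrt{q_i}$. The $k$ sets fit together, and the one with entry 1 was rejected at $e$. Therefore, as in [2],

$$k\le b_e<L+1 .$$

Since $h_e^2=s^2/b_e$, we must show that $kb_e/s^2\le\Lambda^2$. If $Q=1$, then $L=s=p$, so $k\le p$ and $b_e<2p$, as required. If $Q>1$, then $\Lambda^2=K+1+\frac1{K-1}$, and there are two cases.

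- *$p\ge2$.* The convex function $r+\frac1{2r}$ on $[1/\sqrt K,\sqrt K]$ is largest at $r=\sqrt K$. Thus $b_e<\sum_i(q_i+\frac12)\le\big(\sqrt K+\frac1{2\sqrt K}\big)s$, and $kb_e/s^2\le b_e^2/s^2\le K+1+\frac1{4K}\le\Lambda^2$.
- *$p=1$.* Now $s^2=L\in[1/K,K]$, so $kb_e/s^2<k(1+1/L)$. For $k=1$ this is at most $K+1$. For $k\ge2$ we have $k-1<L\le K$. Hence $k\le K$, and $k(1+1/L)<\frac{k^2}{k-1}\le\frac{K^2}{K-1}=\Lambda^2$. $\square$

### 2.2 The lower bound

**A counterexample to (1).** Take $m=100$ elements of capacity 21. One set, of cost 11, uses 12 units of every element. Each element also has two singleton sets of cost 1, which use 10 and 11 units of it.

The large set has squared rank $21\cdot\frac{121}{1200}>\frac{21}{10}$, so it is scanned first. Since $12+10>21$, nothing else is chosen. All 200 singletons form a packing, so the ratio is at least $200/11>18$. But $Q=1.2$ and $\phi=1$, so (1) asserts a ratio of at most 13.

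The pattern of one large set against many singletons is taken from [2]. With one further example, it shows that Theorem 2 is sharp.

**Proposition 1.** *For all $Q,\phi\ge1$ and $\lambda<\Lambda(Q,\phi)$, there is an instance with parameters $Q$ and $\phi$ on which Greedy-1 has ratio greater than $\lambda\sqrt m+1$.*

*Proof.* In each construction below all ranks are equal, and we let the set $S_0$ be scanned first. An arbitrarily small increase of its cost enforces this.

For $Q>1$ choose $r\in(K-1,Q]$, and for $Q=\phi=1$ let $r=K=1$. Give all elements capacity $K$. The set $S_0$ uses $r$ units of every element and costs $\sqrt{rm}$. Each element has $K$ singletons with entry 1 and cost 1. Since $r+1>K$, only $S_0$ is chosen, while $opt\ge Km$. The ratio is at least $(K/\sqrt r)\sqrt m$.

For $Q=1<\phi$ choose $\beta$ with $\max\{1,2/\phi\}\le\beta<2$. Take elements $e_1,e_2$ of capacity $\beta$, and a set $F$ of $m-2$ elements of capacity 2. The sets are $S_0=\{e_1,e_2\}$, $F\cup\{e_1\}$ and $F\cup\{e_2\}$, with unit entries and costs $c_S=\sqrt{w_S}$. Only $S_0$ is chosen, at cost $\sqrt{2/\beta}$. The other two sets form a packing of cost at least $\sqrt{2(m-2)}$. The ratio is at least $\sqrt{\beta(m-2)}$.

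To attain the parameters exactly, add a set of cost zero with entries $1$ and $Q$ on two new elements of capacities $Q$ and $\phi Q$. Finally, choose $r$ or $\beta$ so that $K/\sqrt r>\lambda$ or $\sqrt\beta>\lambda$, respectively, and take $m$ large. $\square$

Together, Theorem 2 and Proposition 1 give the following.

**Corollary 1.** *Inequality (1) holds for all instances with parameters $Q$ and $\phi$ if and only if $Q\sqrt\phi\ge\Lambda(Q,\phi)$.*

## 3 An application to combinatorial auctions

Suppose that $m$ goods have integer supplies $b_e\ge1$. Each bidder is single-minded and wants one unit of every good in her set. Maximizing the welfare is then (PIP) with $q_{min}=q_{max}=1$. With a fixed tie-breaking order and suitable payments, Greedy-1 is a truthful mechanism for such bidders; see [5, Sec. 3], which builds on [6]. Theorem 1(a) sharpens the guarantee $\sqrt{\phi m}+1$ given for this mechanism in [5].

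**Corollary 2.** *For single-minded bidders who want at most one unit of each good, and for arbitrary integer supplies, the Greedy-1 mechanism has approximation ratio at most $\sqrt m+1$.*

## 4 An application to unsplittable flow

Here $U$ is the edge set of a capacitated graph, and commodity $i$ has a profit and a demand $d_i\in[d_{min},d_{max}]$, where $d_{min}>0$. Its sets are the simple paths between its terminals on which all capacities are at least $d_i$. Each such path has entries $d_i$ and cost equal to the profit. The variables of each commodity must sum to at most 1. The version of Greedy-1 in [5, Sec. 4] repeatedly takes a path of highest rank among those that fit and belong to unrouted commodities.

**Corollary 3.** *With $Q=d_{max}/d_{min}$, this algorithm has ratio at most $(\sqrt Q+1/\sqrt Q)\sqrt m+1$ against the fractional optimum over these paths.*

*Proof.* In a fractional solution, the paths of the commodities routed by the algorithm contribute at most $c(\mathcal P)$. Any other path $T$ stops fitting at some moment, and all paths chosen up to that moment have rank at least $\rho_T$. So $T$ has a witness as in (2). The proof of Theorem 1(b) then bounds the total contribution of these paths by $(\sqrt Q+1/\sqrt Q)\sqrt m\,c(\mathcal P)$. $\square$
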